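# Hereditary Sparsity of Tensor Processes: Exact Asymptotics for Gamma Priors and a Criterion for General Lévy Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

The sparse tensor process of Tillinghast and Zhe (2021) samples the entries of a $K$-mode tensor from a product of Gamma processes on $[0,\alpha]$. Its sparsity guarantee concerns one set of cells, the tensor spanned by all active nodes. We treat all subtensors at once. For fixed $K\ge2$, an explicit integral gives the largest number of entries in an $m_1\times\dots\times m_K$ subtensor, almost surely as $\alpha\to\infty$. The worst relative error over all shapes has exact order $1/\log\log\alpha$. It follows that the largest density tends to zero if and only if
$$\max_k m_k\gg\alpha\log\log\big(e^e+\alpha/\min_k m_k\big).$$
We then replace the Gamma processes by independent homogeneous completely random measures with arbitrary nonzero Lévy measures. With no moment or regular variation assumption, we prove a necessary and sufficient condition for all subtensors of a given shape to be sparse. The condition has an almost sure form in terms of the node weights, and a deterministic integral form for convergence in probability.

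## 1 Introduction

Multiway data are often studied in pieces. From a table of (user, item, shop) records, an analyst may keep only the busiest users, or the records of a few large shops. Such a piece is chosen after seeing the data, and its sides may have very different lengths. It is natural to ask which pieces a sparse prior keeps sparse.

Tillinghast and Zhe (2021, Lemma 3.1 and Corollary 3.1.1) proved that their Gamma process model satisfies
$$N^\alpha\Big/\prod_{k=1}^K M_k^\alpha\to0\quad\text{a.s.},$$
where $N^\alpha$ counts the entries and $M_k^\alpha$ the active nodes of mode $k$. Wang et al. (2022) added high-probability bounds on this ratio, with an upper bound of order $(\log\alpha)^{-K}$. However, a bound on the total count says nothing about a subtensor with fewer than $N^\alpha$ cells, and both results are specific to the Gamma process.

We remove these two restrictions. Our contributions, for a fixed number $K\ge2$ of modes, are as follows.

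- **Exact asymptotics.** For Gamma processes we find the largest number of entries in a subtensor, uniformly over all shapes and with the exact order of the error (Theorem 2.1).
- **A sharp threshold.** For Gamma processes, including a fixed finite sum of products, we characterize the shapes at which every subtensor is sparse (Corollary 2.1.1). One side much longer than $\alpha\log\log\alpha$ is always enough. The original guarantee is the case $m_k=M_k^\alpha$.
- **General priors.** For arbitrary nonzero Lévy measures, which may differ between modes, we characterize these shapes again (Theorem 2.2). This covers priors with infinite mean and gives explicit thresholds for stable and generalized Gamma processes.

## 2 Sparse Tensor Models

### 2.1 Completely Random Measures and Gamma Processes

By a Lévy measure we mean a nonzero measure $\rho$ on $(0,\infty)$ with $\int\min(1,w)\rho(dw)<\infty$. It defines the homogeneous completely random measure (CRM) $W=\sum_iw_i\delta_{\theta_i}$ on $\mathbb R_+$, where the pairs $(w_i,\theta_i)$ form a Poisson point process (PPP) with mean measure $\rho(dw)d\theta$. Each atom is a node, with weight $w_i$ and location $\theta_i$. Put
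$$\bar\rho(x)=\rho((x,\infty)),\qquad q(u)=\inf\{x>0:\bar\rho(x)\le u\}.$$
For $x>0$ we have $q(u)\le x$ exactly when $\bar\rho(x)\le u$.

The Gamma process ($\Gamma$P) has $\rho(dw)=w^{-1}e^{-w}dw$. Here $\bar\rho(x)=\log(1/x)+O(1)$ as $x\to0$, and $\bar\rho(x)\sim e^{-x}/x$ as $x\to\infty$. With $g(u)=\log(e+1/u)$, inversion gives
$$q(u)\asymp e^{-u}g(u)\quad(u>0),\qquad q(u)=\log\tfrac1u+O\big(\log\log\tfrac1u\big)\quad(u\to0).\tag{1}$$

Throughout, $c$, $C$ and the constants implied by $\asymp$ and $O(\cdot)$ are positive and deterministic. They never depend on $\alpha$ or on the shape of a subtensor.

### 2.2 Sparsity

Fix $K\ge2$. Let $W_1,\dots,W_K$ be independent CRMs with Lévy measures $\rho_k$ and inverse tails $q_k$, and sample
$$T\sim\mathrm{PPP}(W_1\times\dots\times W_K).\tag{2}$$
The tensor of size $\alpha$ is the restriction of $T$ to $[0,\alpha]^K$. This is the coupling across sizes used by Tillinghast and Zhe (2021). If the locations lie in $[0,\alpha]^d$, replace $\alpha$ by $\alpha^d$ in all statements.

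Let $w_{k,1}\ge w_{k,2}\ge\cdots$ be the weights of $W_k$ in $[0,\alpha]$, padded with zeros if there are finitely many. We index nodes by these ranks. A cell $(i_1,\dots,i_K)$ is an *entry* if $T$ has a point there, and a node is *active* if it lies in an entry. Given the weights, cells are entries independently, with probabilities
$$f\Big(\prod_kw_{k,i_k}\Big),\qquad f(t)=1-e^{-t}.$$
A mode-$k$ *fiber* is the set of cells obtained by fixing all coordinates except the $k$-th.

A *shape* is a vector $m$ of $K$ positive integers. A subtensor of shape $m$ is a product $S_1\times\dots\times S_K$ of node sets with $|S_k|\le m_k$. Let $N^\alpha(m)$ be the largest number of entries in such a subtensor, and put
$$V=\prod_km_k,\qquad b_k=V/m_k,\qquad D^\alpha(m)=N^\alpha(m)/V.$$
Thus $D^\alpha(m)\to0$ says that all subtensors of shape $m$ are sparse. The original sparsity ratio is $D^\alpha(M_1^\alpha,\dots,M_K^\alpha)$.

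For $\Gamma$Ps, define
$$\Phi^\alpha(m)=\int_0^{m_1}\!\!\cdots\!\int_0^{m_K}f\Big(\prod_kq(x_k/\alpha)\Big)dx,\qquad \ell=\log\log\Big(e^e+\frac{\alpha}{\min_km_k}\Big)\ge1.$$

**Theorem 2.1.** *Let every $W_k$ in (2) be a $\Gamma$P. Almost surely, for all sufficiently large $\alpha$,*
$$\frac{c}{\log\log\alpha}\le\sup_m\left|\frac{N^\alpha(m)}{\Phi^\alpha(m)}-1\right|\le\frac{C}{\log\log\alpha}.\tag{3}$$
*Moreover, for all $\alpha$ and $m$,*
$$\Phi^\alpha(m)\asymp\prod_k\min\{m_k,\alpha\ell\}.\tag{4}$$
*The constants depend only on $K$.*

**Corollary 2.1.1.** *Fix $R\ge1$ and let $T\sim\mathrm{PPP}(\sum_{r=1}^RW_{1,r}\times\dots\times W_{K,r})$, with independent $\Gamma$Ps. Almost surely, for all large $\alpha$ and all shapes,*
$$D^\alpha(m)\asymp\prod_k\min\Big\{1,\frac{\alpha\ell}{m_k}\Big\}.\tag{5}$$
*Hence, almost surely, along every sequence of sizes $\alpha\to\infty$ and shapes $m$, which may depend on the sample,*
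$$D^\alpha(m)\to0\iff\frac{\max_km_k}{\alpha\ell}\to\infty.$$
*In particular, $N^\alpha/\prod_kM_k^\alpha\to0$ almost surely.*

The threshold for the longest side is $\alpha$ for cubes and $\alpha\log\log\alpha$ for fibers.

For general Lévy measures, let $h=\max\{\alpha,m_1,\dots,m_K\}$. For $0<\varepsilon<1$, define
$$Z_\varepsilon=\sum_{k=1}^K\sum_{i\ge1}\min\Big\{1,\ \frac{w_{k,i}}{\varepsilon}\prod_{j\ne k}w_{j,\lceil\varepsilon m_j\rceil}\Big\}^{\lceil\varepsilon b_k\rceil},$$
$$I_\varepsilon=\alpha\sum_{k=1}^K\int\min\Big\{1,\ \frac w\varepsilon\prod_{j\ne k}q_j\Big(\frac{\varepsilon m_j}{\alpha}\Big)\Big\}^{\lceil\varepsilon b_k\rceil}\rho_k(dw).$$
Both are finite, and both are nonincreasing in $\varepsilon$.

**Theorem 2.2.** *Let $\rho_1,\dots,\rho_K$ in (2) be arbitrary Lévy measures.*

*(a) Almost surely, along every sequence of sizes $\alpha\to\infty$ and shapes $m$, which may depend on the sample,*
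$$D^\alpha(m)\to0\iff Z_\varepsilon/h\to0\ \text{ for every }\varepsilon\in(0,1).$$

*(b) Along every deterministic sequence of sizes $\alpha\to\infty$ and shapes $m$,*
$$D^\alpha(m)\to0\text{ in probability}\iff I_\varepsilon/h\to0\ \text{ for every }\varepsilon\in(0,1).$$

**Corollary 2.2.1.** *Suppose that $\int_{(0,x]}w\,\rho_k(dw)=O(x\bar\rho_k(x))$ as $x\to0$, for each $k$. Along a deterministic sequence with $\alpha\to\infty$, we have $D^\alpha(m)\to0$ in probability if and only if*
$$\prod_kq_k(\varepsilon m_k/\alpha)\to0\quad\text{for every }\varepsilon\in(0,1).\tag{6}$$
*For $0<\sigma<1$, this condition takes the following forms.*

- *If every $\rho_k(dw)=w^{-1-\sigma}dw$ (stable), it is $V/\alpha^K\to\infty$.*
- *If every $\rho_k(dw)=w^{-1-\sigma}e^{-w}dw$ (generalized Gamma), it is*
$$\prod_k\frac{\max\{1,m_k/\alpha\}}{\log^\sigma(e+\alpha/m_k)}\to\infty.$$

The proofs use four standard tools. Below, $\Gamma_1<\Gamma_2<\cdots$ are the arrival times of a unit-rate Poisson process.

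**Lemma 2.3** (Inverse Lévy representation (Ferguson and Klass, 1972)). *For fixed $\alpha$, the sequence $(w_{k,i})_i$ has the law of $(q_k(\Gamma_i/\alpha))_i$. If $\phi\ge0$ is measurable and $\phi(0)=0$, then $\int_0^\infty\phi(q_k(u))du=\int\phi\,d\rho_k$.*

**Lemma 2.4** (Campbell's Theorem (Kingman, 1993)). *If also $\phi\le1$ and $\int\phi\,d\rho_k<\infty$, then $\sum_i\phi(w_{k,i})$ has mean $\alpha\int\phi\,d\rho_k$ and variance $\alpha\int\phi^2d\rho_k$.*

**Lemma 2.5** (Tail bounds; see Boucheron et al., 2013). *Let $X$ be a countable sum of independent Bernoulli variables with finite mean, and let $0<\delta\le1$.*

- *If $\mathbb EX\le\mu$, then $\Pr(X\ge(1+\delta)\mu)\le e^{-\delta^2\mu/3}$, and $\Pr(X\ge n)\le\mu^n/n!$ for integers $n\ge1$.*
- *If $\mathbb EX\ge\mu$, then $\Pr(X\le(1-\delta)\mu)\le e^{-\delta^2\mu/2}$.*
- *For every $j\ge1$, $\Pr(|\Gamma_j-j|>\delta j)\le2e^{-\delta^2j/4}$.*

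**Lemma 2.6** (Paley–Zygmund inequality). *If $Y\ge0$ and $0<\mathbb EY^2<\infty$, then $\Pr(Y\ge\mathbb EY/2)\ge(\mathbb EY)^2/(4\mathbb EY^2)$.*

#### 2.2.1 Proof of Theorem 2.1 and Corollary 2.1.1

The proof has four steps. We estimate $\Phi^\alpha$, compare it with the conditional mean count on the heaviest nodes, show that no other choice of nodes does much better, and exhibit a shape that attains the error. We use the elementary bounds
$$\tfrac12\min(1,t)\le f(t)\le\min(1,t),\qquad f(\kappa t)\le\kappa f(t)\ \ (\kappa\ge1),\qquad g(uv)\le2g(u)g(v).$$

**Step 1.** The definition of $\Phi^\alpha$ extends to real and infinite sides. Monotonicity and the identity $\Phi^{\kappa\alpha}(m)=\kappa^K\Phi^\alpha(m/\kappa)$ give
$$\Phi^\alpha(m)\le\Phi^{\kappa\alpha}(m)\le\kappa^K\Phi^\alpha(m)\qquad(\kappa\ge1).\tag{7}$$

To prove (4), substitute $u_k=x_k/\alpha$ and put $\nu_k=\min\{m_k/\alpha,\ell\}$. On the box where $u_k\le\nu_k/K$ for all $k$, we have $\prod_ke^{-u_k}\ge e^{-\ell}$. Every $g(u_k)$ is at least $1$, and in a shortest mode $g(u_k)\ge e^{\ell-1}$. By (1) the integrand is at least $c$ on this box. This gives the lower bound.

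For the upper bound, note that $g(\nu_k)\le e^\ell$. Hence $q(u_k)\le Ce^\ell e^{-u_k}g(u_k/\nu_k)$. Since $f(t)\le t^{1/\ell}$, the integrand is at most
$$C\prod_ke^{-u_k/\ell}g(u_k/\nu_k).$$
If $\nu_k=m_k/\alpha$, the $k$-th factor has integral at most $\nu_k\int_0^1g$. If $\nu_k=\ell$, its integral is at most $\nu_k\int_0^\infty e^{-u}g(u)du$. This proves (4).

We need a finer estimate for thin shapes. Put $L=(K-1)\alpha\log\log\alpha$. We claim that, uniformly for $1\le m_1\le\infty$ and $1\le m_2,\dots,m_K\le\sqrt\alpha$,
$$\Phi^\alpha(m)=\Big(1+O\Big(\frac1{\log\log\alpha}\Big)\Big)\,m_2\cdots m_K\,\min\{m_1,L\}.\tag{8}$$

Let $t=\prod_{k\ge2}q(x_k/\alpha)$ and $G(y,t)=\int_0^yf(tq(u))du$. Then $\Phi^\alpha(m)/(\alpha m_2\cdots m_K)$ is the average of $G(m_1/\alpha,t)$ over $x_2,\dots,x_K$. By (1), $t\ge c(\log\alpha)^{K-1}$ everywhere, and the average of $t$ is at most $C(\log\alpha)^{K-1}$. We have
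$$G(\infty,t)=\int_0^\infty f(tw)w^{-1}e^{-w}dw=\log(1+t),$$
so $G(y,t)\le\min\{y,\log(1+t)\}$. Jensen's inequality gives the upper half of (8).

For the lower half, (1) yields
$$tq(u)\ge e^{s-u},\qquad\text{where }s=L/\alpha-C.\tag{9}$$
For $y\le s$ it follows that
$$y-G(y,t)\le\int_0^y\exp(-e^{s-u})du\le\int_0^ye^{u-s}du\le y/s.$$
The last inequality holds because $e^{u-s}$ is increasing and has integral at most $1$ on $[0,s]$. Thus $G(y,t)\ge(1-1/s)\min\{y,s\}$ for all $y$, which proves (8).

**Step 2.** Until the end of Step 4, $\alpha$ is a large integer. Put $\delta=(\log\alpha)^{-1/2}$ and
$$\mu(m)=\sum_{i_1\le m_1,\dots,i_K\le m_K}f\Big(\prod_kw_{k,i_k}\Big)=\int_0^{m_1}\!\!\cdots\!\int_0^{m_K}f\Big(\prod_kw_{k,\lceil x_k\rceil}\Big)dx.$$
We show that almost surely, for all large $\alpha$ and all shapes,
$$\mu(m)=(1+O(\delta))\Phi^\alpha(m).\tag{10}$$

Let $J=\lceil\log^3\alpha\rceil$. By Lemma 2.5, the probability that $|\Gamma_j/j-1|>\delta/2$ for some $j\ge J$ is at most $C(\log\alpha)e^{-c\log^2\alpha}$. This is summable in $\alpha$. Lemma 2.3 and Borel–Cantelli therefore give, eventually,
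$$q((1+\delta)x/\alpha)\le w_{k,\lceil x\rceil}\le q((1-\delta)x/\alpha)\qquad(x\ge J).$$

The expected number of weights above $\log2^n+2\log n$ in $[0,2^{n+1}]$ is $O(n^{-2})$. So, eventually, $w_{k,1}\le\log\alpha+C\log\log\alpha$. Combining this with the bound at $x=J$ and with (1), we see that both $w_{k,\lceil x\rceil}$ and $q((1\pm\delta)x/\alpha)$ equal $\log\alpha+O(\log\log\alpha)$ for $\delta^2\le x\le J$. Hence
$$(1-\delta)\,q\Big(\frac{(1+\delta)x}\alpha\Big)\le w_{k,\lceil x\rceil}\le(1+\delta)\,q\Big(\frac{(1-\delta)x}\alpha\Big)\qquad(x\ge\delta^2).\tag{11}$$

The right inequality extends to all $x>0$ by monotonicity. It gives $\mu(m)\le(1+\delta)^K\Phi^{\alpha/(1-\delta)}(m)$, and (7) yields the upper half of (10).

For the lower half, let $\alpha'=\alpha/(1+\delta)$. Fix $k$, and let $F(x)$ be the integrand of $\Phi^{\alpha'}(m)$ integrated over all coordinates except $x_k=x$. For $x\le1$, (1) gives $q(x/\alpha')\le Cg(x)q(1/\alpha')$. Since $F$ is decreasing and $m_k\ge1$,
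$$F(x)\le Cg(x)F(1)\le Cg(x)\Phi^{\alpha'}(m).$$
So the slab $x_k<\delta^2$ carries at most a fraction $C\int_0^{\delta^2}g\le C\delta$ of $\Phi^{\alpha'}(m)$. Outside the $K$ slabs we apply the left inequality of (11). This gives $\mu(m)\ge(1-C\delta)\Phi^{\alpha'}(m)$, and (7) completes the proof of (10).

**Step 3.** Condition on CRMs for which (10) and (11) eventually hold. Every subtensor of shape $m$ has conditional mean count at most $\mu(m)$, because the $j$-th heaviest node of $S_k$ has weight at most $w_{k,j}$.

Let $n_0=\lceil(2K+4)\alpha\log\alpha\rceil$. By (11) and (1), each mode has total weight $O(\alpha)$, and its ranks above $n_0$ have total weight $O(\alpha^{-K-1})$. The expected number of entries outside $\{1,\dots,n_0\}^K$ is thus $O(\alpha^{-2})$, so eventually there are none. Truncating the sides at $n_0$ then leaves $N^\alpha(m)$ unchanged and changes $\mu(m)\ge c$ by $O(\alpha^{-2})$.

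By symmetry we may therefore assume $n_0\ge m_1\ge\dots\ge m_K$. By (4) and (10),
$$\mu(m)\ge c\min\{m_1,\alpha\}\min\{m_2,\alpha\}.\tag{12}$$

*Lower bound.* All weights of rank at most $\sqrt\alpha$ exceed $c\log\alpha$. The probability that some cell formed from these ranks is empty is at most $\alpha^{K/2}e^{-(c\log\alpha)^K}$, which is summable because $K\ge2$. So, eventually, $N^\alpha(m)=V\ge\mu(m)$ whenever $m_1\le\sqrt\alpha$.

If $m_1>\sqrt\alpha$, then $\mu(m)\ge c\sqrt\alpha$. By Lemma 2.5, the heaviest nodes span at least $(1-\delta)\mu(m)$ entries, except with probability $e^{-c\sqrt\alpha/\log\alpha}$. There are at most $n_0^K$ shapes to consider. Hence, eventually,
$$N^\alpha(m)\ge(1-C\delta)\Phi^\alpha(m)\quad\text{for all }m.\tag{13}$$

*Upper bound when $m_2>\sqrt\alpha$.* Here (12) gives $\mu(m)\ge cm_1\sqrt\alpha/\log\alpha$. There are at most $n_0^{Km_1}$ ways to choose sets of sizes $m_1,\dots,m_K$ from the first $n_0$ ranks. By Lemma 2.5,
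$$\Pr\big(\text{some choice has more than }(1+\delta)\mu(m)\text{ entries}\big)\le\exp\Big(Cm_1\log\alpha-\frac{cm_1\sqrt\alpha}{\log^2\alpha}\Big).$$
This is summable over shapes and over $\alpha$.

*Upper bound when $m_2\le\sqrt\alpha$.* By (8) and (10), each mode-1 fiber in $\{1,\dots,n_0\}^K$ has mean count at most $\mu(n_0,1,\dots,1)\le L+C\alpha$. Its count exceeds this bound by $\alpha$ with probability at most $e^{-c\alpha/\log\log\alpha}$. There are $n_0^{K-1}$ such fibers, so eventually
$$N^\alpha(m)\le m_2\cdots m_K\min\{m_1,L+C\alpha\}.$$
Comparing with (8) completes the right inequality of (3).

**Step 4.** Let $L^*=\Phi^\alpha(\infty,1,\dots,1)$, which equals $L+O(\alpha)$ by (8). Take $m^*=(\lceil L^*\rceil,1,\dots,1)$.

Letting $m_1\to\infty$ in (13), with the other sides equal to $1$, shows that some mode-1 fiber has at least $(1-C\delta)L^*$ entries. Thus $N^\alpha(m^*)\ge L^*-o(\alpha)$. On the other hand, $\lceil L^*\rceil/\alpha\le s+C$, so (9) gives
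$$L^*-\Phi^\alpha(m^*)\ge\alpha\int_{s+C}^\infty f(e^{s-u})du\ge c\alpha.$$
Therefore $N^\alpha(m^*)/\Phi^\alpha(m^*)\ge1+c/\log\log\alpha$.

Finally, let $\alpha$ be real, with $n\le\alpha\le n+1$. Then $N^n(m)\le N^\alpha(m)\le N^{n+1}(m)$. By (7), the corresponding values of $\Phi$ differ by factors $1+O(1/n)$. Both inequalities of (3) therefore hold for real $\alpha$. ∎

**Proof of Corollary 2.1.1.** By superposition, $T$ is a sum of $R$ independent copies of (2). Their node sets are almost surely disjoint. If $N_r^\alpha(m)$ refers to the $r$-th copy, then
$$N_1^\alpha(m)\le N^\alpha(m)\le\sum_rN_r^\alpha(m),$$
and (5) follows from Theorem 2.1. The product in (5) tends to zero exactly when its smallest factor does, which gives the stated equivalence.

Applying (5) to fibers shows that $M_k^\alpha\ge c\alpha\log\log\alpha$ for every $k$. At the shape $m_k=M_k^\alpha$ we thus have $\ell\to1$, and the sparsity condition holds. ∎

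#### 2.2.2 Proof of Theorem 2.2 and Corollary 2.2.1

The first two steps fix the weights. They show that a large $Z_\varepsilon$ produces a dense subtensor and that a small $Z_\varepsilon$ excludes one. The third step makes this uniform in $\alpha$, and the fourth passes from $Z_\varepsilon$ to $I_\varepsilon$.

Choose $a\in(0,1)$ with $\rho_k([a,\infty))>a$ for every $k$. By the strong law of large numbers, there is a constant $A$ such that almost surely, for all large $\alpha$ and every $k$,
$$\#\{i:w_{k,i}\ge a\}\ge a\alpha,\qquad\sum_i\min(1,w_{k,i})\le A\alpha.\tag{14}$$
For a given $\varepsilon$, write
$$\omega_k=w_{k,\lceil\varepsilon m_k\rceil},\qquad v_k=\prod_{j\ne k}\omega_j,\qquad y_{k,i}=\min\{1,v_kw_{k,i}/\varepsilon\},\qquad z_{k,i}=y_{k,i}^{\lceil\varepsilon b_k\rceil}.$$
Then $Z_\varepsilon=\sum_{k,i}z_{k,i}$. In Steps 1 and 2 the weights are fixed summable sequences.

**Step 1.** We show that, with $\eta=\varepsilon^{K+2}/(96K)$,
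$$Z_\varepsilon\ge\varepsilon h\quad\Longrightarrow\quad\Pr(D^\alpha(m)<\eta)\le e^{-\eta h}.\tag{15}$$

Choose $k$ with $\sum_iz_{k,i}\ge\varepsilon h/K$. Let $B$ be the product, over $j\ne k$, of the first $\lceil\varepsilon m_j\rceil$ nodes of mode $j$. Then $|B|\ge\varepsilon^{K-1}b_k$. Call node $i$ of mode $k$ *good* if $\{i\}\times B$ contains at least $d=\lceil\varepsilon^Kb_k/4\rceil$ entries.

Each cell of $\{i\}\times B$ is an entry with probability at least $f(\varepsilon y_{k,i})\ge\varepsilon y_{k,i}/2$. So the number of these entries stochastically dominates the following variable: draw $Y\sim\mathrm{Bin}(|B|,\varepsilon/2)$, and keep each success independently with probability $y_{k,i}$. Since $Y$ is an integer and $\mathbb EY/2\ge\varepsilon^Kb_k/4$, Lemma 2.6 gives
$$\Pr(Y\ge d)\ge\frac{\mathbb EY}{4(1+\mathbb EY)}\ge\frac\varepsilon{12}.$$
Given $Y\ge d$, the first $d$ successes are all kept with probability $y_{k,i}^d\ge z_{k,i}$. Thus node $i$ is good with probability at least $\varepsilon z_{k,i}/12$.

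Nodes are good independently, and the expected number of good nodes is at least $\varepsilon^2h/(12K)$. By Lemma 2.5 there are at least $\varepsilon^2h/(24K)$ of them, except with probability $e^{-\varepsilon^2h/(96K)}\le e^{-\eta h}$. Keep $m_k$ of them, or all of them if there are fewer. Together with $B$ they span at least
$$\frac{\varepsilon^2m_k}{24K}\cdot\frac{\varepsilon^Kb_k}4=\eta V$$
entries. This proves (15).

**Step 2.** We show that for each $\eta\in(0,1)$ there is an $\varepsilon>0$ with the following property. For all large $\alpha$, all weights satisfying (14), and all shapes,
$$Z_\varepsilon<\varepsilon h\quad\Longrightarrow\quad\Pr(D^\alpha(m)>\eta)\le e^{-h}.\tag{16}$$
Put $\tau=\eta/(4K)$ and choose $\varepsilon$ so small that
$$\varepsilon\le\min\Big\{\frac\tau{4K},\frac{a^K}2\Big\},\qquad2e\,\varepsilon^{\eta/4}\le e^{-1},\qquad(2e\varepsilon/\eta)^{\eta/2}\le e^{-2}.$$

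Assume $Z_\varepsilon<\varepsilon h$. If all $m_k\le\alpha$, then (14) gives $\omega_k\ge a$ for every $k$. Each weight of size at least $a$ would then contribute $1$ to $Z_\varepsilon$, giving $Z_\varepsilon\ge a\alpha\ge\varepsilon h$. So some side exceeds $\alpha$, and after relabeling the modes we have $h=m_1$.

Next, $\lambda=\prod_k\omega_k$ is smaller than $\varepsilon$. Otherwise $z_{1,i}=1$ for all $i\le\lceil\varepsilon m_1\rceil$, and again $Z_\varepsilon\ge\varepsilon h$.

*Case 1: $b_1\ge4K/\tau$.* Then $b_k\ge4K/\tau$ for every $k$. Suppose that a subtensor has more than $\eta V=4K\tau V$ entries. We prune it in two stages.

1. In each mode $k$, delete the nodes of rank smaller than $\lceil\varepsilon m_k\rceil$. This loses at most $K\varepsilon V\le K\tau V$ entries.
2. As long as some mode $k$ has a node in fewer than $\tau b_k$ remaining entries, delete that node. This loses at most $\sum_km_k\tau b_k=K\tau V$ entries.

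What remains is a set $H$ of $n\ge\eta V/2$ entries on node sets $S_k$ with $|S_k|\le m_k$. Each node $i\in S_k$ has weight at most $\omega_k$ and degree $d_{k,i}\ge\tau b_k$ in $H$. This is impossible if $\lambda=0$, so assume $\lambda>0$.

Fix any set of cells $H$ with these properties. Put $u_{k,i}=w_{k,i}/\omega_k\le1$ for $i\in S_k$. Since $\sum_{i\in S_k}d_{k,i}=n$ for each $k$, the probability that all cells of $H$ are entries is at most
$$\lambda^n\prod_k\prod_{i\in S_k}u_{k,i}^{d_{k,i}}\le\lambda^{n/2}\prod_k\prod_{i\in S_k}(\lambda u_{k,i})^{d_{k,i}/(2K)}\le\varepsilon^{\eta V/4}\prod_k\prod_{i\in S_k}z_{k,i}.$$
The last inequality uses $\lambda u_{k,i}=v_kw_{k,i}\le y_{k,i}$ and
$$\frac{d_{k,i}}{2K}\ge\frac{\tau b_k}{4K}+\frac{\tau b_k}{4K}\ge\varepsilon b_k+1.$$

For given node sets there are at most $2^V$ choices of $H$. Summing the product of the $z_{k,i}$ over all finite node sets gives $\prod_{k,i}(1+z_{k,i})\le e^{Z_\varepsilon}\le e^V$. Since $V\ge h$,
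$$\Pr(D^\alpha(m)>\eta)\le(2e\,\varepsilon^{\eta/4})^V\le e^{-h}.$$

*Case 2: $b_1<4K/\tau$.* Now $\varepsilon b_1<1$. So $v_1=\prod_{j\ge2}w_{j,1}>0$ and $z_{1,i}=y_{1,i}$, and therefore
$$\sum_i\min\{1,v_1w_{1,i}\}<\varepsilon h.$$
Call node $i$ of mode 1 *light* if $v_1w_{1,i}<1$. Fewer than $\varepsilon h\le\eta h/2$ nodes are not light. If $D^\alpha(m)>\eta$, some mode-1 fiber has more than $\eta h$ entries. At least $n=\lceil\eta h/2\rceil$ of them lie on light nodes.

Consider a fiber whose fixed nodes have weight product $t$, so that $t\le v_1$. Its expected number of entries on light nodes is at most $\varepsilon ht/v_1$. By Lemma 2.5, it has at least $n$ such entries with probability at most
$$\frac{(\varepsilon ht/v_1)^n}{n!}\le\frac t{v_1}\Big(\frac{2e\varepsilon}\eta\Big)^{\eta h/2}\le\frac t{v_1}e^{-2h}.$$
By (14), $w_{j,i}/w_{j,1}\le\min(1,w_{j,i})/a$. The sum of $t/v_1$ over all fibers is thus at most $(A\alpha/a)^{K-1}$, which is below $e^h$ for large $\alpha$. This proves (16).

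**Step 3.** One very heavy node can change the tensor abruptly, so we interpolate on a random grid. The grid consists of the positive integers and the locations, in all modes, of the weights of size at least $a$. Almost surely it has $O(n)$ points in $[0,n]$ for large $n$.

For consecutive grid points $s<s'$, use the superscripts $-$ and $+$ for the windows $[0,s]$ and $[0,s')$. In both windows compute $h$ with $\alpha=s$. For $\alpha\in[s,s')$ this changes $h$ by at most $1$, and
$$D^-\le D^\alpha\le D^+,\qquad Z_\varepsilon^-\le Z_\varepsilon\le Z_\varepsilon^+.$$

Condition on the CRMs, which determine the grid. After increasing $A$, both windows satisfy (14) with $\alpha=s$ for large $s$. For each $\eta>0$,
$$\sum_me^{-\eta h}\le e^{-\eta s/2}\sum_me^{-\eta\max_km_k/2},$$
and the right side is summable over the grid. We apply Borel–Cantelli to (15) for every rational $\varepsilon$, and to (16) for every rational $\eta$. Almost surely, for each such parameter and all large $s$, the exceptional event occurs in neither window and for no shape.

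It remains to compare the two windows. Fix a mode $k$ and an integer $n>2$. As $x$ varies, the numbers of weights of size at least $x$ in $(n,n+1]$ and in $[0,n]$ have the joint law of $X(u)$ and $Y(u)$ at $u=\rho_k([x,\infty))$. Here $X$ and $Y$ are independent Poisson processes of rates $1$ and $n$. The process $2^{X(u)-Y(u)}$ is a nonnegative supermartingale with mean $e^{u(1-n/2)}$. Its maximal inequality gives
$$\Pr\big(X(u)\ge Y(u)\text{ for some }u\ge a\big)\le e^{a(1-n/2)}.$$
This is summable in $n$. So, eventually, for every $x\le a$ the number of weights of size at least $x$ at most doubles from $[0,n]$ to $[0,n+1]$.

For $x\ge a$ the two windows have equal counts, by the choice of the grid. It follows that $w^+_{k,i}\le w^-_{k,\lceil i/2\rceil}$ for all $i$. Since $\lceil\lceil\varepsilon m_j\rceil/2\rceil=\lceil\varepsilon m_j/2\rceil$, we obtain
$$Z_\varepsilon^+\le2Z^-_{\varepsilon/2}\qquad\text{for all }\varepsilon\text{ and }m.\tag{17}$$

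Now take any sequence of sizes $\alpha\to\infty$ and shapes. Suppose $Z_\varepsilon=o(h)$ for every $\varepsilon$. By (17) the same holds for $Z_\varepsilon^+$. Then (16) gives $D^\alpha\le D^+\le\eta$ eventually, for every rational $\eta\in(0,1)$.

Suppose instead that $Z_\varepsilon/h\not\to0$ for some $\varepsilon$. By (17) and monotonicity, there is a rational $\varepsilon'$ such that $Z^-_{\varepsilon'}\ge\varepsilon'h$ along a subsequence. By (15), $D^\alpha\ge D^-$ stays bounded away from zero far enough along that subsequence. This proves (a).

**Step 4.** Convergence in probability is equivalent to almost sure convergence along a further subsequence of every subsequence. Apply this to (a), with a diagonal choice over $\varepsilon=1/2,1/3,\dots$. We find that $D^\alpha(m)\to0$ in probability if and only if $Z_\varepsilon/h\to0$ in probability for every $\varepsilon$. By Lemma 2.3 we may write $w_{k,i}=q_k(\Gamma_{k,i}/\alpha)$, with independent arrival sequences in the different modes.

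Suppose $I_\varepsilon=o(h)$ for every $\varepsilon$. For $\Lambda\ge1$, consider the event that $\Gamma_{k,i}\ge i/\Lambda$ for all $k$ and $i$. Its probability does not depend on $\alpha$, and it tends to $1$ as $\Lambda\to\infty$. Let $\phi_k$ be the $k$-th integrand of $I_{\varepsilon/\Lambda}$. On this event, monotonicity gives
$$Z_\varepsilon\le\sum_{k,i}\phi_k\Big(q_k\Big(\frac i{\Lambda\alpha}\Big)\Big)\le\Lambda\alpha\sum_k\int\phi_k\,d\rho_k=\Lambda I_{\varepsilon/\Lambda}=o(h).$$
So $Z_\varepsilon/h\to0$ in probability.

Conversely, suppose that $I_\varepsilon/h\not\to0$ for some $\varepsilon$. Along a subsequence, the term of some fixed mode $k$ is at least $\kappa h$, with $\kappa>0$. Let $\phi$ be its integrand. For $j\ne k$,
$$\Pr\big(\Gamma_{j,\lceil\varepsilon m_j/4\rceil}\le\varepsilon m_j\big)\ge\varepsilon/2.$$
Indeed, if $\varepsilon m_j\le4$ the index is $1$, and the probability is at least $f(\varepsilon)$. Otherwise the index is at most $\varepsilon m_j/2$, and Markov's inequality gives probability at least $1/2$.

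When these $K-1$ independent events occur, $Z_{\varepsilon/4}\ge\sum_i\phi(w_{k,i})$. This sum is independent of the events. By Lemma 2.4, its mean is at least $\kappa h\to\infty$ and its variance is at most its mean. Chebyshev's inequality gives
$$\liminf\Pr(Z_{\varepsilon/4}\ge\kappa h/2)\ge(\varepsilon/2)^{K-1}>0$$
along the subsequence. This proves (b). ∎

**Proof of Corollary 2.2.1.** The choice of $a$ gives $q_k(a)\ge a$ for every $k$.

Suppose (6) fails. By monotonicity, there is an $\varepsilon\le a^K$ for which the product is at least $\varepsilon$ along a subsequence. The $k$-th integrand of $I_\varepsilon$ then equals $1$ at $w=q_k(u)$ for all $u\le\varepsilon m_k/\alpha$. Thus $I_\varepsilon\ge\varepsilon\max_km_k$. If all $m_k\le\alpha$, the integrands also equal $1$ on $[a,\infty)$, so $I_\varepsilon\ge a\alpha$. In either case $I_\varepsilon\ge\varepsilon h$.

Suppose (6) holds. Then $\alpha=o(h)$, since otherwise, for small $\varepsilon$, every factor would be at least $a$ along a subsequence. The hypothesis on $\rho_k$ gives
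$$\int\min(1,tw)\rho_k(dw)\le C\big(1+\bar\rho_k(1/t)\big)\qquad(t>0).$$
Fix $\varepsilon$ and $k$, and take $t=\varepsilon^{-1}\prod_{j\ne k}q_j(\varepsilon m_j/\alpha)$. If $t=0$, the $k$-th term of $I_\varepsilon$ vanishes. For any $\varepsilon'\le\varepsilon$, (6) gives $t\,q_k(\varepsilon'm_k/\alpha)\to0$. So eventually $\bar\rho_k(1/t)\le\varepsilon'm_k/\alpha$ whenever $t>0$, and the $k$-th term is at most $C(\alpha+\varepsilon'h)$. Since $\varepsilon'$ is arbitrary, $I_\varepsilon=o(h)$. Theorem 2.2(b) now gives the equivalence.

Both examples satisfy the hypothesis, because both of its sides have order $x^{1-\sigma}$. The stable process has $q(u)=(\sigma u)^{-1/\sigma}$, and the generalized Gamma process has $q(u)\asymp g(u)\max(1,u)^{-1/\sigma}$. In each case $q(\varepsilon u)/q(u)$ is bounded above and below for fixed $\varepsilon$. Substituting into (6) gives the two stated forms. ∎

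**Remark.** The hypothesis of Corollary 2.2.1 cannot be dropped. Take $K=2$, let $\rho_1(dw)=w^{-2}\log^{-2}(1/w)\mathbf 1_{\{w<1/2\}}dw$, and let $W_2$ be a $\Gamma$P. Take $m=(\lceil\alpha\log\alpha/\log\log\alpha\rceil,1)$. Since $q_1(u)\asymp1/(u\log^2u)$ for large $u$, the product in (6) has order $1/\log\log\alpha$, so (6) holds. But $\int\min(1,tw)\rho_1(dw)\ge t/\log t$ for $t\ge2$. Taking $t=2q_2(1/(2\alpha))\sim2\log\alpha$ gives $I_{1/2}\ge ch$. By Theorem 2.2, $D^\alpha(m)$ does not tend to zero in probability.

## 3 Related Work

Model (2) with Gamma priors, and the superposition argument for sums of products, are due to Tillinghast and Zhe (2021), who built on the graph model of Caron and Fox (2017). Tillinghast et al. (2022) proved sparsity for hierarchical Gamma processes, and Wang et al. (2022) gave the quantitative bounds mentioned in Section 1. For graphs, Veitch and Roy (2015) and Caron et al. (2023) study the total numbers of nodes and edges. The latter obtain exact almost sure asymptotics under regular variation and integrability assumptions. Naulet et al. (2021) give bipartite counterparts. These sparsity results concern the whole graph or tensor.

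The closest result about all subsets of nodes that we know is the cut metric convergence of Borgs et al. (2018) for integrable graphons. It controls the edge counts between arbitrary node sets up to an additive error $o(\alpha^2)$. This gives a graph analogue of the convergence in Theorem 2.1 when both sides are at least of order $\alpha$. It gives no density information when the volume is $o(\alpha^2)$, which includes the $\alpha\log\log\alpha$ threshold for fibers. Naik et al. (2021) construct CRM graphs with a designated dense core.

The idea that the heaviest nodes nearly solve an extremal subgraph problem appears in the work of Janson et al. (2010) on cliques in power-law graphs. Bogerd et al. (2020) and Bogerd (2020) study cliques and quasi-cliques in finite inhomogeneous graphs. Hegade and Kızıldağ (2025) study subtensors of large average in an i.i.d. Gaussian tensor. Pruning to large minimum degree, which we use in the proof of Theorem 2.2, is a standard device of extremal graph theory. Here it makes a union bound over infinitely many nodes converge.

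## 4 Conclusion

We have strengthened the sparsity guarantee for the tensor process to a characterization covering subtensors of every shape. For Gamma priors we obtained exact first-order counts, uniformly in the shape. For general Lévy measures we obtained a necessary and sufficient condition for sparsity, without a rate. Throughout, the number of modes and the number of product components are fixed.
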